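# Assessing Bounded-Severity Faults in Lossless Power Grids from Polylogarithmically Many Line Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic security assessment is repeated whenever the operating point moves, and the known certificates that avoid this repetition are conservative. We show that both costs can be avoided asymptotically in the nonlinear, lossless structure-preserving model. Fix an accuracy, a horizon in generator time units, a bound on fault severity, and a bound below $\pi/2$ on the pre-fault line angles. A randomized off-line computation, which does not know the power injections, assigns to every line a short list of other lines. At any given operating point, with high probability, the pre-fault angles on these lists determine the peak line angle (capped at $\pi/2$) of every such trip-and-reclose fault to the chosen accuracy. On every topology, the list length and the on-line time are polylogarithmic in the grid size and the load stiffness. The worst multiple-line fault of the class can be tracked in polylogarithmic time per changed measurement. If the generator damping is bounded below, the estimate also certifies convergence to the operating point. Conversely, deterministic methods can need a constant fraction of all lines, and the exponent of the logarithm must grow with the accuracy for any lists chosen in advance.

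## I. Introduction

### A. Motivation

An operator must know whether the grid survives each of many faults. Time-domain simulation answers this accurately, but it processes the whole network once per fault, and its answers expire when the injections change.

Vu and Turitsyn [1] proposed moving the expensive work off-line. They solve a linear matrix inequality (LMI) that does not involve the injections, and reuse the resulting quadratic Lyapunov function across operating points and faults. The price is conservatism: the LMI may be infeasible, and a rejected fault may be harmless.

Can an off-line computation that ignores the operating point support an on-line test that is both cheap and nearly exact? The difficulty is that load buses react almost instantly, so a fault is felt far away at once. Moreover, a change of operating point alters the stiffness of every line. Section V gives grids in which the outcome of one fault depends on the loading of a constant fraction of all lines.

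### B. Novelty

We answer the question for the model and the trip-and-reclose faults of [1]. We fix the accuracy, the horizon, the pre-fault angle bound and the fault severity. Bounded severity means that the opened lines have bounded total strength relative to the weakest line, and that the remaining lines and inertias substitute for them up to a bounded factor. Below, "polylogarithmic" refers to the number of buses and the stiffness of the loads.

1. **Few measurements suffice (Theorem 1).** After a polynomial-time off-line stage, the peak line angle of a fault, capped at $\pi/2$, is estimated in polylogarithmic time from polylogarithmically many pre-fault angles. The measured lines are chosen off-line at random. At each operating point, all estimates are simultaneously accurate with high probability.
2. **The resulting certificate is nearly exact (Theorem 2).** If the generator damping is bounded below, it either certifies return to equilibrium within an angle limit of at most $\pi/2$, or shows that the trajectory comes within a chosen tolerance of that limit.
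3. **Reassessment is incremental (Theorem 3).** One changed measurement costs polylogarithmic time, even for the worst of all multiple-line faults of the class.
4. **The form of these bounds is necessary (Theorem 4).** Deterministic estimators can need linearly many measurements. For every $k$, at a small enough fixed accuracy, randomized lists can need order $(\log n)^k$ lines on a grid with $n$ buses.

No assumption is made on degrees, planarity, spectral gaps or the feasibility of an LMI. The constants and exponents in our proofs are very large, so these are asymptotic results and not yet a practical algorithm.

### C. Relevant Work

The closest work is [1], with its continuations on clearing times [2] and on sets of equilibria [3]. These papers give sufficient conditions, as do the convex energy certificates of [4], [5]. Dynamic screening in [6] uses a linear surrogate at a given operating point. The guaranteed multiple-outage filters of [7], [8] are static, and [9] uses a size-independent count of strongly coupled branches in a linear model. Decision trees have long predicted transient stability empirically from a few pre-fault attributes [10]. Sublinear-time Laplacian solvers [11] need good conditioning. To our knowledge, no earlier method estimates the nonlinear transient to a prescribed accuracy, on arbitrary topologies, while reading a vanishing fraction of the operating point.

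Our main outside tool is the localization theorem for electrical flows of Schild, Rao and Srivastava [12]. We also borrow compensating injections [13], von Neumann–Ulam path sampling [14], and Brezis's time-weighted estimate for convex gradient flows [15]. The count in our lower bound is an order-shattering argument in the style of [16].

Sections II and III give the model and the problems. Section IV constructs the certificates, and Section V gives the lower bounds. Proofs are in the Appendix.

## II. Network Model

The grid is a connected simple graph with $n\ge2$ buses and line set $\mathcal E$. The buses are divided into generators $\mathcal G\neq\emptyset$ and loads $\mathcal L$. The structure-preserving model [17] is

$$m_k\ddot\delta_k+d_k\dot\delta_k+\sum_j a_{kj}\sin(\delta_k-\delta_j)=P_k. \tag{1}$$

Here $d_k>0$ at all buses, $m_k>0$ on $\mathcal G$, and $m_k=0$ on $\mathcal L$. Orient the lines and write $\delta_e=\delta_k-\delta_j$ for $e=(k,j)$. For $0<\gamma<\pi/2$, let

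$$\Delta(\gamma)=\{\delta^*\in\mathbb R^n:\ |\delta_e^*|\le\gamma\text{ for all }e\}.$$

Each $\delta^*\in\Delta(\gamma)$ determines the injections $P_k$ that make it an equilibrium. As in [1], $\mathcal P$ is the polytope $|\delta_e|\le\pi/2$.

**Units.** For any grid, we can choose the units of power and time, and a number $\kappa\ge2$, so that

$$a_e\ge1,\qquad \max\Big\{2\sum_j a_{kj},\,d_k\Big\}\le m_k\ \ (k\in\mathcal G),\qquad 2\sum_j a_{kj}\le\kappa d_k\ \ (k\in\mathcal L). \tag{2}$$

Time is then measured on the scale of the fastest generator, and $\kappa$ measures the stiffness of the loads. Put

$$\lambda=\log_2(n\kappa).$$

**Notation.** Let $M=\mathrm{diag}(m_k)$ and $D=\mathrm{diag}(d_k)$. Let $L_{\mathcal A}$ be the Laplacian of the lines in $\mathcal A$ with weights $a_e$, and put $L=L_{\mathcal E}$ and $K=L+M\succ0$. We write $\|z\|_Q^2=z^TQz$, and $\|\cdot\|_*$ for the dual of $\|\cdot\|_K$. An unmarked norm is Euclidean or spectral. Splitting a vector into generator and load parts, (2) gives

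$$\|z^{\mathcal G}\|_L\le\|z\|_M,\qquad \|z^{\mathcal G}\|_D\le\|z\|_M,\qquad \|z^{\mathcal L}\|_K^2\le\kappa\|z^{\mathcal L}\|_D^2. \tag{3}$$

Also $|z_e|\le\|z\|_K$ for every line. Running times count real arithmetic operations, elementary function evaluations and random draws.

## III. Robust Resiliency Problems

### A. Contingency Screening

The grid starts at rest at $\delta^*\in\Delta(\gamma)$. A set $F$ of lines opens at time $0$ and recloses at the clearing time $\tau$. For $\Lambda\ge1$, we say that $F$ has **severity at most $\Lambda$** if

$$\sum_{e\in F}a_e\le\Lambda,\qquad L+M\preceq\Lambda\,(L_{\mathcal E\setminus F}+M). \tag{4}$$

This property does not involve the operating point. It passes to subsets and implies $|F|\le\Lambda$.

By Cauchy–Schwarz, a line $e$ that forms a cycle with $r$ other lines has severity at most $1+ra_e$. If each end of $e$ is within $r$ other lines of a generator, its severity is at most $1+4(r+1)a_e$, even when $e$ is a bridge.

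Write $\mathrm{clip}(z)=\min\{\pi/2,\max\{\gamma,z\}\}$. For a horizon $T>0$ and $0\le\tau\le T$, the **peak angle** is

$$\Theta(\delta^*,F,\tau)=\mathrm{clip}\Big(\max_{0\le t\le\tau+T}\ \max_{e\in\mathcal E}|\delta_e(t)|\Big).$$

Open lines are included in the maximum.

### B. Problem Formulation

Off-line, we know the graph and the numbers $a_e,m_k,d_k$. On-line, we may read entries of a vector $\alpha\in[-\gamma,\gamma]^{\mathcal E}$ of measured pre-fault line angles.

- **(Q1) Assessment at an unknown equilibrium.** *Estimate $\Theta(\delta^*,F,\tau)$ to within $\epsilon$, reading few entries of $\alpha$.*
- **(Q2) Tracking a set of faults.** *Maintain the largest peak angle over all faults of severity at most $\Lambda$ as entries of $\alpha$ change.*

From now on, $\gamma,\Lambda,T,\epsilon$ are fixed and every fault satisfies (4). The letter $C$ denotes constants that depend only on these four parameters and on any subscript shown. Its value may change between occurrences.

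## IV. Sampling-Based Resiliency Certificates

### A. Bounds for the Nonlinear Dynamics

Decreasing $\epsilon$ if necessary, let $\theta=\pi/2-\epsilon/4>\gamma$ and $c=\cos\theta$. Let $\sigma$ equal $\sin$ on $[-\theta,\theta]$ and continue linearly with slope $c$ outside. Then $c\le\sigma'\le1$, and $\sigma'$ is $1$-Lipschitz. Define

$$U(x)=\sum_e a_e\int_0^{x_e}\big[\chi_e\,\sigma(\alpha_e+u)-\sin\alpha_e\big]\,du,$$

where $\chi_e=0$ on open lines and $\chi_e=1$ otherwise. There is one such function for the fault-on phase and one for the post-fault phase. When $\alpha_e=\delta_e^*$, the equation

$$M\ddot x+D\dot x+\nabla U(x)=0 \tag{5}$$

is the true equation for $x=\delta-\delta^*$ until some line angle reaches $\pm\theta$.

Put $\mu=c/\Lambda$. By (4), in both phases $U$ and its Hessian $H$ satisfy

$$U(0)=0,\qquad \|\nabla U(0)\|_*\le\sqrt\Lambda,\qquad 0\preceq H\preceq L,\qquad H+M\succeq\mu K. \tag{6}$$

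In the next two lemmas, $x(t)$ is either phase of the solution of (5), with $t\in[0,T]$ measured from the start of that phase.

**Lemma 1.** *We have $\|x\|_K+\|\dot x\|_M+\|\ddot x\|_M\le C$. For $0<s\le t\le T$,*

$$\|x(t)-x(s)\|_K\le C\sqrt{\log(t/s)},\qquad \|x(t)-x(0)\|_K\le C\kappa t.$$

*Proof:* See Appendix A. $\square$

The distance between states $(x,v)$ and $(x',v')$ is $\|x-x'\|_K+\|v-v'\|_M$. A **run** of integer order $\nu\ge2$ and duration $t$ consists of $N=\nu^4$ inexact implicit Euler steps of size $h=t/N$:

$$v_j=\frac{x_j-x_{j-1}}h,\qquad M\frac{v_j-v_{j-1}}h+Dv_j+\nabla U(x_j)=r_j,\qquad \|r_j\|_*\le\frac1\nu. \tag{7}$$

Its output is the mean of its last $\nu^3$ states.

**Lemma 2.** *Let $\nu^4\ge30T$. If a run starts within distance $R/\nu$ of $(x(0),\dot x(0))$, its output is within $C_R/\sqrt\nu$ of $(x(t),\dot x(t))$. The constant does not depend on $\nu$.*

*Proof:* See Appendix B. $\square$

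Thus a bounded number of steps approximates the state at any one time, however stiff the loads are.

### B. A Representation of Bounded Depth

Put $b_e=\sqrt{a_e\cos\alpha_e}\ge\sqrt c$ and $(Bx)_e=b_ex_e$. Then $\nabla U(x)=B^T(Bx-\psi(Bx))$, where $\psi$ acts on each coordinate by

$$\psi_e(y)=y-\frac{a_e}{b_e}\big[\chi_e\,\sigma(\alpha_e+y/b_e)-\sin\alpha_e\big].$$

Every $\psi_e$ is $(1/c)$-Lipschitz. Moreover,

$$\begin{aligned}
&\psi_e(0)=0, && |\psi_e'(y)|\le c^{-3/2}|y| && \text{on closed lines},\\
&|\psi_e(0)|\le\sqrt{a_e/c}, && \psi_e'=1 && \text{on open lines}.
\end{aligned} \tag{8}$$

For a step size $h$, stack the matrices $B$, $M^{1/2}/h$ (generator rows only) and $(D/h)^{1/2}$ into a matrix $\tilde B_h(\alpha)$. Let $\Pi_h(\alpha)$ be the orthogonal projection onto its range. The matrix $\Pi_h(0)$ is known off-line.

A **word** of length $q$ is an expression

$$W(\alpha)=Z_0P_1Z_1\cdots P_qZ_q.$$

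Each $P_i$ is a matrix $\Pi_h(0)$. Each $Z_i$ is diagonal with entries in $[-1,1]$. Its entry at a line $f$ is a known polynomial of bounded degree in $\sqrt{\cos\alpha_f}$, and its other entries are constants.

For a finite set $\mathcal T\subset[0,T]$ containing $0$, let $\bar t$ be the largest element of $\mathcal T$ not exceeding $t$. A **schedule** is a pair in $\mathcal T^2$, giving a fault-on duration and a post-fault duration. The schedules **relevant to $\tau$** are $(t,0)$ with $t\le\tau$, and $(\bar\tau,t)$ with any $t\in\mathcal T$.

**Lemma 3.** *There are constants $S$ and $\eta>0$, a set $\mathcal T$ of at most $C\lambda$ times, and for each schedule a recursion*

$$y^{(s)}=\sum_{r<s}G_{sr}(\alpha)\,\psi^{(r)}(y^{(r)}),\qquad s=1,\dots,S, \tag{9}$$

*in which each $\psi^{(r)}$ is the fault-on or the post-fault map $\psi$. They have the following properties.*

1. *The matrices $G_{sr}$ do not depend on $F$. Also $\|G_{sr}\|\le C$ and $\|y^{(s)}\|\le C$.*
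2. *If $|\alpha_e-\delta_e^*|\le\eta$ for all $e$, then*
$$\mathrm{clip}\Big(\max\big|\alpha_f+y_f^{(S)}/b_f\big|\Big) \tag{10}$$
*is within $3\epsilon/4$ of $\Theta(\delta^*,F,\tau)$. The maximum is over all lines $f$ and all schedules relevant to $\tau$.*
3. *For every $\xi>0$, each $G_{sr}$ is within $\xi$ in norm, uniformly in $\alpha$, of the $\mathcal E\times\mathcal E$ block of an explicit sum of at most $C_\xi$ words of length at most $C_\xi$.*

*Proof:* See Appendix C. $\square$

### C. Sampling Without Knowledge of the Equilibrium

We use the following result [12, Theorem 1.5]. Let a weighted graph on $n$ vertices have incidence matrix $E$ and diagonal weight matrix $\Sigma$. Let $\Pi$ be the orthogonal projection onto the range of $\Sigma^{1/2}E$. Then its entrywise absolute value satisfies

$$\big\|\,|\Pi|\,\big\|=O(\log^2n). \tag{11}$$

**Lemma 4.** *Consider at most $C\lambda^2$ words of length at most $C$, and let $\xi\in(0,1)$. Without knowing $\alpha$, one can draw in time $|\mathcal E|^3\lambda^{C_\xi}$ a graph $\mathcal H$ with vertex set $\mathcal E$, and estimators $\widehat W_{fe}$ for $f,e\in\mathcal E$, such that:*

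1. *The maximum degree of $\mathcal H$ is at most $\lambda^{C_\xi}$.*
2. *$\widehat W_{fe}$ vanishes unless $e$ is in the closed neighborhood of $f$. It is computed in time $\lambda^{C_\xi}$ from the entries of $\alpha$ in that neighborhood.*
3. *For each fixed $\alpha$, with probability at least $1-n^{-10}$, all the estimators satisfy $|\widehat W_{fe}-W_{fe}|\le\xi$.*

*Proof:* See Appendix D. $\square$

**Remark 1.** A bound on $\|\Pi\|$ alone would not be enough. With an $N\times N$ normalized Hadamard matrix in place of $\Pi$, estimating such products requires $\Omega(\sqrt N/\log N)$ reads [18]. The network structure enters through (11).

### D. Assessment w.r.t. an Unknown Equilibrium

Entrywise estimates of a large matrix usually say little about its action on a vector. Here they suffice because, by (8), $\psi$ maps vectors bounded in $\ell_2$ to vectors bounded in $\ell_1$. This leads to the solution of (Q1).

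**Theorem 1.** *Fix $\gamma<\pi/2$, $\Lambda$, $T$ and $\epsilon$. There are constants $C,\eta>0$ and a randomized algorithm with the following properties. Given any grid normalized by (2), and no information on its injections, the algorithm runs in time $|\mathcal E|^3\lambda^C$. It outputs a list $\mathcal S_e\subseteq\mathcal E$ for each line and an estimator $\widehat\Theta(\alpha,F,\tau)$.*

1. *Each list has at most $\lambda^C$ lines, and each line belongs to at most $\lambda^C$ lists.*
2. *For $F$ of severity at most $\Lambda$, the estimator reads $\alpha$ only on $\bigcup_{e\in F}\mathcal S_e$ and runs in time $\lambda^C$.*
3. *For each fixed $\alpha\in[-\gamma,\gamma]^{\mathcal E}$, with probability at least $1-n^{-10}$,*
$$|\widehat\Theta(\alpha,F,\tau)-\Theta(\delta^*,F,\tau)|\le\epsilon \tag{12}$$
*holds simultaneously for all $F$ of severity at most $\Lambda$, all $\tau\in[0,T]$, and all $\delta^*\in\Delta(\gamma)$ with $\max_e|\delta_e^*-\alpha_e|\le\eta$.*

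*Proof:* See Appendix E. $\square$

**Remark 2.** The tolerated measurement error $\eta$ does not shrink with the grid. The vector $\alpha$ must not depend on the algorithm's random choices.

**Remark 3.** The lists can be installed once. Take any probability distribution of operating points in $\Delta(\gamma)$, known or not, with exact measurements. By Markov's inequality, with probability at least $1-n^{-5}$ the lists satisfy (12) on a set of operating points of probability at least $1-n^{-5}$.

### E. Resiliency Certificate

A size-independent horizon is enough to decide the whole future. Let $g=(1-\sin\gamma)/(\pi/2-\gamma)$ be the sector constant of [1].

**Theorem 2.** *Suppose that $m_k\le\beta d_k$ at all generators. Fix a largest clearing time $\tau_0$ and an angle limit $\theta_0$ with $\gamma+2\epsilon<\theta_0\le\pi/2$. Apply Theorem 1 with $T\ge\tau_0$ and*

$$T>\frac{2\Lambda(\tau_0+4\beta)}{g(\theta_0-\gamma)^2}. \tag{13}$$

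*Whenever (12) holds, every fault of severity at most $\Lambda$ cleared at a time $\tau\le\tau_0$ satisfies the following.*

- *If $\widehat\Theta<\theta_0-\epsilon$, then $|\delta_e(t)|<\theta_0$ for all lines and all $t\ge0$. Moreover, $\delta_e(t)\to\delta_e^*$ and $\dot\delta(t)\to0$.*
- *Otherwise, some line angle reaches $\theta_0-2\epsilon$ in absolute value.*

*Proof:* See Appendix F. $\square$

**Remark 4.** The certificates of [1] work by confining the trajectory to $\mathcal P$. With $\theta_0=\pi/2$, Theorem 2 accepts every fault in its class whose line angles stay below $\pi/2-2\epsilon$.

### F. Tracking a Set of Faults

The number of faults satisfying (4) can be of order $|\mathcal E|^{\lfloor\Lambda\rfloor}$. Problem (Q2) can be solved without enumerating them.

**Theorem 3.** *In the setting of Theorem 1, fix $\tau_0\le T$. After a polynomial-time off-line stage, one can maintain*

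$$\max\{\widehat\Theta(\alpha,F,\tau):\ F\text{ has severity at most }\Lambda,\ \tau\le\tau_0\}$$

*and a maximizing pair $(F,\tau)$. Initialization takes time $|\mathcal E|\lambda^C$, and each change of one entry of $\alpha$ takes time $\lambda^C$. Whenever (12) holds for the current $\alpha$, the maintained value is within $\epsilon$ of the true worst peak angle.*

*Proof:* See Appendix G. $\square$

**Remark 5.** A line needs to report only when its angle has moved by $\eta$ since its last report.

## V. Lower Bounds on Diamond Grids

Let $\mathcal D_0$, called a **cell**, be a path of two unit lines through a middle bus. Build $\mathcal D_j$ from two parallel branches, each consisting of two copies of $\mathcal D_{j-1}$ in series. The effective resistance between the terminals of $\mathcal D_j$ is always $2$.

Take $\mathcal D_\ell$ with terminals $u,v$, and add a bus $w$ joined to each terminal by a unit line. The only generator is $u$, with $m_u=d_u$ sufficiently large. All other buses have $d_k=n^{-3}$. This grid has $2\cdot4^\ell+2$ lines and satisfies (2) with $\kappa=2n^4$, so $\lambda$ is of order $\ell$.

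We take $F=\{wu\}$, $\gamma=1/5$ and $\tau=T=1$. The resistance between $w$ and $u$ without $F$ is $3$, so $F$ has severity at most $4$.

**Theorem 4.** *Consider estimators of this one peak angle that know the grid, have unlimited computing time, and read exact pre-fault line angles.*

1. *For all large $\ell$, a deterministic estimator with error at most $10^{-3}$ throughout $\Delta(\gamma)$ reads more than $|\mathcal E|/5$ lines at some operating point, even if it chooses them adaptively.*
2. *For every $k\ge1$ there is $\epsilon_k>0$ such that the following holds for all large $\ell$. Suppose that a randomized estimator chooses at most $q$ lines before reading any. If at each operating point in $\Delta(\gamma)$ its error is at most $\epsilon_k$ with probability at least $2/3$, then*
$$q\ge\frac13\binom{\ell}{k}=\Omega(\lambda^k).$$

*Proof:* See Appendix H. $\square$

Thus Theorem 1 cannot be made deterministic, and its exponent cannot be made independent of $\epsilon$.

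## VI. Conclusions and Path Forward

For faults of bounded severity in the lossless structure-preserving model, the off-line program of [1] can be carried out with arbitrarily small conservatism inside $\mathcal P$. The on-line stage needs only polylogarithmically many randomly chosen pre-fault angles per fault, and in general it needs the randomness.

Three questions remain. The first is the true growth of the exponent as $\epsilon\to0$, where our upper and lower bounds are far apart. The second is whether the off-line stage can run in nearly linear time. The third concerns losses, voltage dynamics and excursions beyond $\pi/2$, where the convexity in (6) is no longer available.

## VII. Appendix

### A. Proof of Lemma 1

Let $\mathcal V=\frac12\|\dot x\|_M^2+U(x)+\|x\|_M^2+\Lambda/\mu$. By (6),

$$\mathcal V\ge\tfrac12\|\dot x\|_M^2+\tfrac12\|x\|_M^2+\tfrac\mu4\|x\|_K^2.$$

Along (5),

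$$\dot{\mathcal V}=-\|\dot x\|_D^2+2x^TM\dot x\le2\mathcal V-\|\dot x\|_D^2.$$

The fault-on phase starts at zero, so it is bounded on $[0,T]$. By (6), the post-fault phase then also starts with $\mathcal V\le C$. In both phases,

$$\|x\|_K+\|\dot x\|_M+\|\nabla U(x)\|_*+\int_0^T\|\dot x\|_D^2\,dt\le C.$$

Put $v=\dot x$. Multiplying (5) by $\ddot x^{\mathcal G}$ and using (3) gives $\|\ddot x\|_M\le C$. Multiplying it by $v^{\mathcal L}$ gives

$$\kappa^{-1}\|v^{\mathcal L}\|_K^2\le\|v^{\mathcal L}\|_D^2\le C\|v^{\mathcal L}\|_K.$$

Since $\|v^{\mathcal G}\|_K\le C$, we get $\|v\|_K\le C\kappa$. This proves the last bound of the lemma.

Now differentiate the load rows of (5), which is allowed because $\sigma\in C^1$. By (3) and (6),

$$\frac d{dt}\|v^{\mathcal L}\|_D^2=-2(v^{\mathcal L})^THv\le-\|v^{\mathcal L}\|_H^2+\|v^{\mathcal G}\|_H^2\le-\mu\|v^{\mathcal L}\|_K^2+\|v\|_M^2.$$

Multiplying by $t$ and integrating by parts gives $\int_0^Tt\|v^{\mathcal L}\|_K^2\,dt\le C$. Hence $\int_0^Tt\|v\|_K^2\,dt\le C$, and Cauchy–Schwarz gives the logarithmic bound. $\square$

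### B. Proof of Lemma 2

Constants in this proof may depend on $R$ but not on $\nu$. Put $t_j=jh$ and

$$z_j=x_j-x(t_j)-(x_0-x(0)),\qquad u_j=(v_j-\dot x(t_j))^{\mathcal G}.$$

Then $z_0=0$ and $\|u_0\|_M\le R/\nu$.

By Lemma 1, $\nabla U(x(\cdot))$ varies by at most $C/\sqrt j$ in $\|\cdot\|_*$ on $[t_{j-1},t_j]$. Integrate (5) over this interval and subtract the result from $h$ times (7):

$$M(u_j-u_{j-1})+D(z_j-z_{j-1})+hH_jz_j=hq_j,\qquad \|q_j\|_*\le C(\nu^{-1}+j^{-1/2}). \tag{14}$$

Here $H_j$ is an average of Hessians, so it satisfies (6). The term $H_j(x_0-x(0))$ has been absorbed into $q_j$. Since $N=\nu^4$, we have $N^{-1}\sum_j\|q_j\|_*^2\le C\nu^{-2}$. The bound on $\ddot x$ also gives

$$(z_j-z_{j-1})^{\mathcal G}=h(u_j+s_j),\qquad\|s_j\|_M\le Ch.$$

*Loads.* Let $Y_j=\|z_j^{\mathcal L}\|_{H_j}^2\ge\mu\|z_j^{\mathcal L}\|_K^2$. Multiplying (14) by $z_j^{\mathcal L}$ yields

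$$\tfrac12\big(\|z_j^{\mathcal L}\|_D^2-\|z_{j-1}^{\mathcal L}\|_D^2\big)+hY_j\le h\sqrt{Y_j}\,\big(\|q_j\|_*/\sqrt\mu+\|z_j\|_M\big).$$

By Young's inequality and summation,

$$\sum_{i\le j}Y_i\le2\sum_{i\le j}\big(\|q_i\|_*^2/\mu+\|z_i\|_M^2\big). \tag{15}$$

*Generators.* Let $X_j=\|u_j\|_M+\|z_j\|_M$. Multiplying (14) by $u_j$ and using (3) gives

$$X_j\le X_{j-1}+h\big(2X_j+\sqrt{Y_j}+2\|s_j\|_M+2\|q_j\|_*\big).$$

Therefore

$$X_j^2-X_{j-1}^2\le2X_j(X_j-X_{j-1})\le h\big(13X_j^2+Y_j+\|s_j\|_M^2+\|q_j\|_*^2\big).$$

Summing and inserting (15), we get $X_j^2\le C\nu^{-2}+15h\sum_{i\le j}X_i^2$. Since $h\le1/30$ and $Nh\le T$, the discrete Grönwall inequality gives $X_j\le C/\nu$. Then (15) gives $N^{-1}\sum_j\|z_j\|_K^2\le C\nu^{-2}$.

The mean squared distance from the true states over the last $N/\nu$ steps is therefore at most $C/\nu$. By Lemma 1, the true state moves by at most $C/\sqrt\nu$ on $[(1-1/\nu)t,t]$. Averaging completes the proof. $\square$

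### C. Proof of Lemma 3

*Step 1: schedules.* Let $\mathcal T$ consist of $0$ and the numbers $T(1+\nu^{-2})^{-i}$, $i\ge0$, down to the first one below $1/(\kappa\nu)$. By Lemma 1, in either phase the states at times $t$ and $\bar t$ are within $C/\nu$.

For each schedule, perform a fault-on run of order $\nu^2$ from zero. From its output, perform a post-fault run of order $\nu$. Omit any run of duration zero. For now, these are runs for the function $U$ defined by the true angles $\delta_e^*$.

By Lemma 2, a fault-on output has error at most $C/\nu$. In particular, the output for duration $\bar\tau$ is within $C/\nu$ of the fault-cleared state. A second application of Lemma 2 bounds the post-fault error by $C/\sqrt\nu$.

Fix $\nu$ large. Then the largest value of $|\delta_f^*+x_f|$ over the relevant outputs is within $\epsilon/4$ of the largest line angle of (5). After clipping, the latter is within $\epsilon/4$ of $\Theta$, because (1) and (5) agree until a line reaches $\pm\theta$. From here on, $\nu$ is a constant and $|\mathcal T|\le C\lambda$.

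*Step 2: a linear step.* From now on, $U,B,\psi$ are defined by $\alpha$. Given a previous state $(x^-,v^-)$ and $w\in\mathbb R^{\mathcal E}$, let $x[w]$ solve

$$M(v-v^-)/h+Dv+B^TBx=B^Tw,\qquad v=(x-x^-)/h.$$

With $A=\tilde B_h^T\tilde B_h=B^TB+M/h^2+D/h$, we have $x[w]=x[0]+A^{-1}B^Tw$. In the variables $y=Bx$ and $p=M^{1/2}v$, the step reads

$$\big(y-y^-,\ p,\ (hD)^{1/2}v\big)=\Pi_h(\alpha)\,\big(w-y^-,\ p^-,\ 0\big). \tag{16}$$

Suppose first that $w=0$, and let $\zeta=(-y^-,p^-,0)$. Then $\|y\|\le\|\Pi_h\zeta-\zeta\|$ and $\|p\|\le\|\Pi_h\zeta\|$. Pythagoras' theorem and linearity give, for general $w$,

$$\|(y,p)\|\le\|(y^-,p^-)\|+\|w\|. \tag{17}$$

*Step 3: a nonlinear step.* Starting from $w^0=0$, iterate

$$x^l=x[w^l],\qquad y^l=Bx^l,\qquad w^{l+1}=(1-c)w^l+c\,\psi(y^l).$$

Then $x^{l+1}=x^l-cA^{-1}\Phi(x^l)$, where $\Phi(x)=A(x-x[0])-B^T\psi(Bx)$.

The Jacobian of $\Phi$ is $M/h^2+D/h+H$. By (6) and $h\le1$, it lies between $\mu A$ and $A/c$. The iteration is therefore a contraction in $\|\cdot\|_A$ with factor $\rho=1-c\mu$.

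Put $r^l=\psi(y^l)-w^l$. Then $\|y^{l+1}-y^l\|\le c\rho^l\|r^0\|$ and

$$r^{l+1}=(1-c)r^l+\psi(y^{l+1})-\psi(y^l).$$

By induction, $\|r^l\|\le(l+1)\rho^{l-1}\|r^0\|$. Since $w^{l+1}-w^l=cr^l$, we also have $\|w^l\|\le C\|r^0\|$ for all $l$. By (8) and (17), $\|r^0\|\le C(1+\|(y^-,p^-)\|)$.

Accept $x^I$ as the next point of the run. The number of steps is bounded, so (17) bounds every $(y,p)$, and hence every $\|x_j\|_K$, by a constant independent of $I$. The residual in (7) is $-B^Tr^I$, whose dual norm is at most $\|r^I\|$. Fix $I$ so that this is at most $\nu^{-2}/2$.

Because $\sigma'$ is $1$-Lipschitz, replacing $\alpha_e$ by $\delta_e^*$ changes $\nabla U(x)$ by at most $\eta(\|x\|_K+\sqrt\Lambda)$ in dual norm. Fix $\eta\le\epsilon/4$ so that this is also at most $\nu^{-2}/2$. The computed sequences are then runs of the kind required in Step 1. Replacing $\delta_f^*$ by $\alpha_f$ in the final angle costs at most $\epsilon/4$, which proves property 2.

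*Step 4: the matrices.* List all vectors $y^l$ in their order of computation, followed by the averaged output. Pad the beginning with zeros to reach a common length $S$. Every operation other than $\psi$ is linear and independent of $F$, so the list satisfies (9).

By (16), each $G_{sr}$ is the $\mathcal E\times\mathcal E$ block of a polynomial in the matrices $\Pi_h(\alpha)$ and in coordinate projections. Its degree and coefficients are bounded. With the bounds of Step 3, this proves property 1.

Let $Z$ be diagonal, with entry $\cos\alpha_f$ at each line $f$ and $1$ elsewhere. Then $\tilde B_h(\alpha)=Z^{1/2}\tilde B_h(0)$, so

$$\Pi_h(\alpha)=Z^{1/2}\sum_{i\ge0}\big(\Pi_h(0)(\mathrm{Id}-Z)\big)^i\,\Pi_h(0)\,Z^{1/2}.$$

Since $\|\mathrm{Id}-Z\|\le1-\cos\gamma<1$, the series converges geometrically, uniformly in the grid and in $\alpha$. Truncating it and expanding the polynomial proves property 3. Bounded coefficients are absorbed by scaling $Z_0$ and repeating words. $\square$

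### D. Proof of Lemma 4

Add a ground vertex. Join it to each bus with weight $d_k/h$, and also to each generator with weight $m_k/h^2$. Then $\Pi_h(0)$ is the projection in (11) for this graph. The parallel edges cause no difficulty, since splitting an edge conjugates $|\Pi|$ by a nonnegative isometry. Hence every factor $P_j$ satisfies $\|\,|P_j|\,\|\le\varrho$, where $1\le\varrho=O(\log^2(n+1))$.

*Candidate entries.* Fix a word and put

$$Q=|P_1|\cdots|P_q|,\qquad\mathcal K=\{(f,e)\in\mathcal E^2:\ Q_{fe}\ge\xi\}.$$

For every $\alpha$ we have $|W_{fe}|\le Q_{fe}$, so we set $\widehat W_{fe}=0$ outside $\mathcal K$. Since $\|Q\|\le\varrho^q$, each row and column of $\mathcal K$ has at most $\varrho^{2q}/\xi^2$ elements. The norm of its indicator matrix obeys the same bound.

*Samples.* For each $(f,e)\in\mathcal K$, draw $N_0$ independent index sequences $f=i_0,i_1,\dots,i_q=e$ with probabilities

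$$Q_{fe}^{-1}\prod_{j=1}^q|P_j|_{i_{j-1}i_j}.$$

This law does not involve $\alpha$. It can be sampled one index at a time from the partial products of the $|P_j|$, within the stated off-line time. Let $\widehat W_{fe}$ be the sample mean of

$$Q_{fe}\prod_{j=1}^q\mathrm{sign}\,(P_j)_{i_{j-1}i_j}\ \prod_{j=0}^q(Z_j)_{i_ji_j}.$$

This variable has mean $W_{fe}$ and absolute value at most $\varrho^q$. Take $N_0=\lceil C\lambda\varrho^{2q}/\xi^2\rceil$ with $C$ large. By Hoeffding's inequality and a union bound, all entries of all words are accurate to $\xi$ with probability at least $1-n^{-10}/2$.

*Degrees.* Join two lines in $\mathcal H$ when they occur in a common sample. This gives property 2.

Fix a line $i$ and a position $j$, and split the product as $Q=Q'Q''$ after $j$ factors. The expected number of samples of this word with $i_j=i$ is

$$N_0\sum_{(f,e)\in\mathcal K}\frac{Q'_{fi}Q''_{ie}}{Q_{fe}}\ \le\ \frac{N_0}\xi\,\|Q'\|\,\frac{\varrho^{2q}}{\xi^2}\,\|Q''\|\ \le\ \frac{N_0\varrho^{3q}}{\xi^3}.$$

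Sum over positions and words. The number of samples containing $i$ is a sum of independent indicators with mean at most $\lambda^{C_\xi}$. By Chernoff's inequality, after increasing $C_\xi$, all degrees are at most $\lambda^{C_\xi}$ with probability at least $1-n^{-10}/2$.

If this degree bound fails, output the empty graph and zero estimators. Properties 1 and 2 then always hold, and the total failure probability is at most $n^{-10}$. $\square$

### E. Proof of Theorem 1

Let $\xi>0$ be a constant to be chosen. Lemmas 3 and 4 give a graph $\mathcal H$ and matrices $\widehat G_{sr}$ for all schedules. With probability at least $1-n^{-10}$, every entry of every $\widehat G_{sr}-G_{sr}$ is at most $\xi$ in absolute value.

Let $\mathrm{soft}_t(z)=\mathrm{sign}(z)\max\{|z|-t,0\}$, applied to each coordinate. If $|z-y|\le t$, then

$$|\mathrm{soft}_t(z)|\le|y|,\qquad|\mathrm{soft}_t(z)-y|\le2t. \tag{18}$$

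Put $t_s=C_0^s\xi$ and compute

$$\hat y^{(s)}=\mathrm{soft}_{t_s}\Big(\sum_{r<s}\widehat G_{sr}\,\psi^{(r)}(\hat y^{(r)})\Big). \tag{19}$$

Define $\widehat\Theta$ by (10), with $\hat y^{(S)}$ in place of $y^{(S)}$.

*Accuracy.* Assume the entrywise bounds hold. We claim that, for a constant $C_0\ge1$ independent of $\xi$,

$$|\hat y_f^{(s)}|\le|y_f^{(s)}|\ \text{ for all }f,\qquad\|\hat y^{(s)}-y^{(s)}\|_\infty\le2t_s.$$

Suppose this holds for all $r<s$. By (8), $|F|\le\Lambda$ and $\|y^{(r)}\|\le C$,

$$\|\psi^{(r)}(\hat y^{(r)})\|_1\le C,\qquad \|\psi^{(r)}(\hat y^{(r)})-\psi^{(r)}(y^{(r)})\|\le2t_r\big(c^{-3/2}\|y^{(r)}\|+\sqrt\Lambda\big)\le Ct_r.$$

For each term of (19), write

$$\widehat G\psi(\hat y)-G\psi(y)=(\widehat G-G)\psi(\hat y)+G\big(\psi(\hat y)-\psi(y)\big).$$

In the maximum norm, the first part is at most $C\xi$ and the second is at most $Ct_r$. The sum in (19) is therefore within $C_1t_{s-1}$ of $y^{(s)}$, where $C_1$ depends on neither $\xi$ nor $C_0$. Taking $C_0\ge C_1$ and applying (18) proves the claim.

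Choose $\xi$ so that $2t_S/\sqrt c\le\epsilon/4$. Lemma 3 then gives (12). The entrywise bounds involve only $\alpha$, so (12) holds for all $F$, $\tau$ and $\delta^*$ together.

*Lists and time.* By induction on $s$, the value $\hat y_f^{(s)}$ depends only on the angles and the open or closed status of lines within distance $s$ of $f$ in $\mathcal H$. It vanishes if none of those lines belongs to $F$, because $\psi_e(0)=0$ on closed lines.

A line with $\hat y_f^{(S)}=0$ does not affect (10), since $|\alpha_f|\le\gamma$. Let $\mathcal S_e$ be the ball of radius $2S$ around $e$ in $\mathcal H$. The whole computation takes place in $\bigcup_{e\in F}\mathcal S_e$. These balls have at most $\lambda^C$ lines, and $f\in\mathcal S_e$ if and only if $e\in\mathcal S_f$. This proves properties 1 and 2. $\square$

### F. Proof of Theorem 2

If $\widehat\Theta\ge\theta_0-\epsilon$, then $\Theta\ge\theta_0-2\epsilon>\gamma$, which is the second case. Otherwise, all line angles stay below $\theta_0$ until time $\tau+T$.

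Let $x=\delta-\delta^*$ be the true deviation, and define

$$U_0(x)=\sum_e a_e\int_0^{x_e}\big[\sin(\delta_e^*+u)-\sin\delta_e^*\big]\,du,\qquad V=\tfrac12\|\dot x\|_M^2+U_0(x).$$

On $\mathcal P$, the secant slopes of the sine based at $\delta_e^*$ are at least $g$ [1]. Together with convexity, this gives

$$x^T\nabla U_0(x)\ge U_0(x)\ge\tfrac g2\|x\|_L^2.$$

For $t\ge\tau$, the energy balance reads

$$V(t)+\int_0^t\|\dot x\|_D^2=\sum_{e\in F}a_e\big(\cos\delta_e^*-\cos\delta_e(\tau)\big)\le\Lambda.$$

In particular, $\|x(\tau)\|_D^2\le\tau\Lambda$, and $V$ is nonincreasing after reclosing.

Put $\Psi=x^TM\dot x+\frac12\|x\|_D^2$. While the post-fault trajectory is in $\mathcal P$,

$$|x^TM\dot x|\le\tfrac12\|x\|_D^2+\beta V,\qquad \dot\Psi=\|\dot x\|_M^2-x^T\nabla U_0\le\tfrac32\beta\|\dot x\|_D^2-V.$$

Thus $\Psi\ge-\beta\Lambda$ and $\Psi(\tau)\le(\tau+\beta)\Lambda$. Integration gives

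$$(t-\tau)V(t)\le\int_\tau^tV\le\Lambda(\tau+4\beta). \tag{20}$$

By (13), $V(\tau+T)<\frac g2(\theta_0-\gamma)^2$. At a first later time with $|\delta_e|=\theta_0$, we would have $V\ge\frac g2(\theta_0-\gamma)^2$, a contradiction.

So (20) holds for all $t\ge\tau$, and $V\to0$. This gives convergence of the line angles and generator speeds. The load speeds then tend to zero by (1). $\square$

### G. Proof of Theorem 3

Off-line, list for each line $f$ all subsets of $\mathcal S_f$ that satisfy (4). Since $|F|\le\Lambda$, there are at most $\lambda^C$ candidates, and each is tested in polynomial time.

Let $\widehat\Theta_f$ be the largest value of $\mathrm{clip}(|\alpha_f+\hat y_f^{(S)}/b_f|)$ over these subsets and over all schedules relevant to some $\tau\le\tau_0$. By Appendix E, it is computed in time $\lambda^C$ from the entries of $\alpha$ on $\mathcal S_f$.

Replacing $F$ by $F\cap\mathcal S_f$ leaves $\hat y_f^{(S)}$ unchanged and preserves (4). Therefore

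$$\max_f\widehat\Theta_f=\max_{F,\tau}\widehat\Theta(\alpha,F,\tau).$$

Keep the values $\widehat\Theta_f$ and their maximizers in a heap. A change of $\alpha_e$ affects only the values with $f\in\mathcal S_e$, and there are at most $\lambda^C$ of them. The accuracy follows from (12). $\square$

### H. Proof of Theorem 4

We use the following operating points. Bus $w$ has angle $\gamma$. Each middle bus has angle $0$, and its cell is called *idle*, or angle $\gamma$, and its cell is called *loaded*. All other buses have angle $0$. Put $s=\sin\gamma$.

*Step 1: the peak is a static quantity.* First freeze $x_u=0$, and use the extension $\sigma$ with $\theta=1$. Let $\bar x$ be the fault-on equilibrium. In it, an extra flow $s$ passes from $w$ through $v$ and $\mathcal D_\ell$ to $u$.

By the series–parallel structure, each cell carries an extra flow $i\in[0,s]$, and $0\le\bar x_k\le\bar x_w$ at every bus. The angle drop across a cell is

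$$2\arcsin i\quad\text{(idle)},\qquad\arcsin(s+i)-\arcsin(s-i)\quad\text{(loaded)}.$$

The derivative of $\arcsin$ is convex, so the ratio of drop to flow is at least $2$ for an idle cell and at least $2/\cos\gamma$ for a loaded one. In both cases it is at most $2/\sqrt{1-4s^2}<2.2$. Treating these ratios as resistances gives $\bar x_v\le2.2s$. Hence

$$\gamma+\bar x_w=\arcsin(2s)+\bar x_v<1.$$

The load equations form a cooperative system. In both phases, $0$ is a subsolution and $\bar x$ is a supersolution, so $0\le x(t)\le\bar x$. All line angles are therefore at most $\gamma+\bar x_w<1$ in absolute value, and $\sigma$ agrees with the sine along the trajectory.

The fault-on potential is $(\cos1)/n^2$-strongly convex on $\{x_u=0\}$. Since $d_k=n^{-3}$,

$$\|x(1)-\bar x\|\le\sqrt n\,e^{-n\cos1}.$$

So the angle across $wu$ reaches $\gamma+\bar x_w-o(1)$.

For fixed $\ell$, the true trajectories converge to the frozen ones as $m_u=d_u\to\infty$. The convergence is uniform on $[0,2]$ and over our finitely many operating points. Choosing $m_u$ large enough, we obtain, uniformly as $\ell\to\infty$,

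$$\Theta=\arcsin(2s)+\bar x_v+o(1). \tag{21}$$

*Step 2: deterministic estimators.* If all cells are idle, then $\bar x_v=2^{\ell+1}\arcsin(2^{-\ell}s)\to2s$.

The conductance of a diamond is at most the mean conductance of its cells. This follows by induction from the inequality between harmonic and arithmetic means. If at least half the cells are loaded, then

$$\bar x_v\ge\frac{4s}{1+\cos\gamma}>2s+0.003.$$

Suppose an estimator reads at most $|\mathcal E|/5\le4^\ell/2$ lines at the all-idle point. Load every cell that it did not touch. Its readings and its answer are unchanged. By (21), one of the two errors exceeds $10^{-3}$ for large $\ell$.

*Step 3: a random operating point.* Choose a uniform $k$-element set $J\subseteq\{1,\dots,\ell\}$, and give $\mathcal D_\ell$ an independent uniform label $\omega\in\{+,-\}$. Each copy of $\mathcal D_j$ passes labels to its four subcopies as follows.

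- If $j\notin J$, all four inherit its label.
- If $j\in J$, it draws a fresh uniform sign $r$. With label $+$, its two branches receive $(r,r)$ and $(-r,-r)$. With label $-$, both branches receive $(r,-r)$.

Cells labeled $-$ are loaded, and the others are idle.

If a copy of $\mathcal D_j$ carries extra flow $I(z)$ at angle drop $z$, call $2^{-j}I(2^jz)$ its characteristic. By induction, for a given $J$ all copies at one level with the same label have the same characteristic, $\phi_+$ or $\phi_-$. A level outside $J$ leaves both unchanged. At a level in $J$,

$$\phi_+^{\rm new}=\tfrac12(\phi_++\phi_-),\qquad(\phi_-^{\rm new})^{-1}=\tfrac12(\phi_+^{-1}+\phi_-^{-1}).$$

The final characteristics therefore depend only on $k$. Their slopes at zero arise from $(1/2,\ (\cos\gamma)/2)$ by taking arithmetic and harmonic means $k$ times, so they are distinct. Moreover,

$$\bar x_v=2^\ell\phi_\omega^{-1}(2^{-\ell}s)\to s/\phi_\omega'(0).$$

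Let $\epsilon_k$ be one third of the gap between the two limits. By (21), for large $\ell$ an estimate with error at most $\epsilon_k$ reveals $\omega$.

*Step 4: counting informative sets.* For a set $Q$ of cells in a copy of $\mathcal D_j$, let $\mathcal J(Q)$ be the family of all $J\subseteq\{1,\dots,j\}$ for which the law of the labels on $Q$ depends on the label of that copy. We claim that

$$|\mathcal J(Q)|\le|Q|.$$

This is clear for $j=0$. For $j\ge1$, split $Q$ into $Q_1,\dots,Q_4$ along the subcopies. Given the four labels, the observations in the subcopies are independent. Let $J\in\mathcal J(Q)$.

- If $j\notin J$, then $J$ belongs to at least one $\mathcal J(Q_i)$.
- If $j\in J$, each single subcopy has a uniform label, whatever the label of its parent. Hence $J\setminus\{j\}$ belongs to at least two of the $\mathcal J(Q_i)$.

Thus $|\mathcal J(Q)|\le\sum_i|\mathcal J(Q_i)|$, and the claim follows by induction.

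Finally, fix the estimator's random choices. Its lines meet at most $q$ cells, so its readings are independent of $\omega$ for all but at most $q$ sets $J$. It therefore identifies $\omega$ with probability at most $\frac12+q\big/\big(2\binom\ell k\big)$. After averaging over its random choices, success probability $2/3$ requires $q\ge\frac13\binom\ell k$. $\square$
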